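# The exact step-size range of the inertial generalized iteratively reweighted ℓ₁ algorithm for nonconvex and nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the step sizes for which the generalized iteratively reweighted ℓ₁ algorithm with inertial extrapolation (GIRL1E) converges on all Kurdyka–Łojasiewicz (KL) problems. Suppose that the smooth term is convex with an $L$-Lipschitz gradient, the extrapolation parameters lie in $[0,\beta]$ with $\beta<1$, and the step size is $\ell/L$. Kang proved convergence for $\ell<1$. We show that convergence is guaranteed if and only if $\ell<2(1+\beta)/(1+2\beta)$ when $\beta\le1/\sqrt2$, and $\ell\le2-1/(1+\sqrt{1-\beta^2})$ when $\beta>1/\sqrt2$. The second bound is strictly below the stability limit for quadratics. We also find the exact threshold when the smooth term is nonconvex. Below the threshold, the iterates have finite length and converge to a critical point. Above it, they can cycle from an open set of initial points, even for the minimax concave penalty on a simplex.

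**Keywords:** iteratively reweighted ℓ₁ algorithm; inertial extrapolation; sharp step size; nonconvex optimization; Kurdyka–Łojasiewicz property

**Mathematics Subject Classification:** 90C26, 65K10, 49M37

## 1. Introduction

Sparse recovery, image restoration and penalized regression lead to objectives that are neither convex nor differentiable. Inertial first-order methods for these models depend on a step size and an amount of extrapolation, and convergence theorems restrict both. It is natural to ask how much of this restriction is necessary.

We study this question for the problem

$$\min_{x\in\mathbb R^n}F(x):=p(x)+q(x)+h(g(x)).\tag{1.1}$$

Here $p$ is proper, lower semicontinuous and convex, and $g:\mathbb R^n\to\mathbb R^m$ has convex components. On a convex set $D\supset\operatorname{Im}(g)$, the function $h$ is concave and has a Lipschitz gradient with nonnegative entries. The function $q$ has a Lipschitz gradient and may be nonconvex. The objective $F$ is coercive, and hence bounded below.

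Iteratively reweighted ℓ₁ (IRL1) methods [1, 2] replace $h$ by its tangent and solve a convex subproblem. Suppose that $q$ is convex with an $L$-Lipschitz gradient and is also linearized. Without extrapolation, steps below $2/L$ are admissible [3]. With extrapolation parameters satisfying $\sup_k\beta_k<1$, Yu and Pong [4] proved convergence for the step $1/L$. Kang [5, Theorem 3.1] extended their result to (1.1) and to matrix metrics. In that theorem, $\nabla q$ is co-coercive with respect to a matrix $L$, the proximal metric satisfies $\bar L\succ L$, and $F$ is a KL function. These two theorems are the closest to ours.

The step $1/L$ is also used in the proximal difference-of-convex algorithm with extrapolation [6, 7]. For $h=0$ and a nonconvex $q$ with curvature in $[-l,L]$, Wen, Chen and Pong [8] use the same step and require $\sup_k\beta_k<\sqrt{L/(L+l)}$. Sufficient conditions that trade inertia against step size are known for related forward–backward schemes [9, 10], and both parameters can also be selected by a line search [11]. To our knowledge, the exact range for the fixed-step reweighted method has not been determined.

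The stability limit for quadratics, $2(1+\beta)/((1+2\beta)L)$, is an obvious upper bound. For convex $q$, it turns out to be the correct threshold precisely when $\beta\le1/\sqrt2$. For larger $\beta$, an oscillation in a curved region can build up speed, which is then used to climb in a flat region. This produces cycles at smaller steps.

Our contributions are the following.

- We prove finite length and convergence to a critical point below an explicit threshold, without convexity of $q$ (Theorem 3.1). In the setting of [5], this strictly enlarges the step-size range for every $\beta<1$.
- We show that the threshold is optimal for every extrapolation bound and every lower curvature bound (Theorem 4.1).
- For convex $q$, we also decide what happens at the threshold. This gives a necessary and sufficient condition (Corollary 4.1).
- We extend the result below the threshold to nondifferentiable $h$ (Theorem 3.2), which includes the algorithm of [6, 7].

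Section 2 collects the tools. Section 3 states the step-size rule and analyzes convergence. Section 4 constructs the counterexamples, and Section 5 concludes. The KL arguments are given in the Appendix.

## 2. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_{\bar L}^2=\langle\bar Lx,x\rangle$. The Fréchet and limiting subdifferentials are denoted by $\hat\partial$ and $\partial$ [12]. A point $x$ is critical for $F$ if $0\in\partial F(x)$. If $x^k\to x$, $F(x^k)\to F(x)$ and $\operatorname{dist}(0,\partial F(x^k))\to0$, then $x$ is critical.

A proper lower semicontinuous function $G$ has the KL property at $z^*\in\operatorname{dom}\partial G$ if

$$\varphi'(G(z)-G(z^*))\operatorname{dist}(0,\partial G(z))\ge1\tag{2.1}$$

for all $z$ near $z^*$ with $0<G(z)-G(z^*)<\eta$. Here $\eta>0$, and $\varphi$ is continuous and concave on $[0,\eta)$ and $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$. The KL exponent is $\theta$ if $\varphi$ can be taken to be a multiple of $s^{1-\theta}$. A KL function has the KL property throughout $\operatorname{dom}\partial G$.

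Proper lower semicontinuous functions definable in an o-minimal structure are KL functions [13]. If $G$ is constant on a compact set and has the KL property at each of its points, then (2.1) holds near that set with a single $\eta$ and $\varphi$ [14, Lemma 6].

Let $f$ be differentiable, and let $f$ and $\frac\Lambda2\|\cdot\|^2-f$ be convex, where $\Lambda>0$. By [15, Theorem 2.1.5], $\nabla f$ is $\Lambda$-Lipschitz and

$$Q(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle-\frac1{2\Lambda}\|\nabla f(x)-\nabla f(y)\|^2\ge0.$$

Taking weighted sums of these inequalities is a technique from performance estimation [16, 17]. We need the following one-parameter combination.

**Lemma 2.1.** *Let $x,y,z\in\mathbb R^n$ and $0<t\le1$. Put*

$$\nu=\frac{\Lambda}{t(2-t)},\quad w=z-x-t(y-x),\quad G_x=\nabla f(x)-\nabla f(y),\quad G_z=\nabla f(z)-\nabla f(y).$$

*Then*

$$f(x)-f(z)+\langle\nabla f(y),z-x\rangle=R-\frac\nu2\|w\|^2,\tag{2.2}$$

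*where*

$$R=tQ(y,z)+(1-t)Q(x,z)+tQ(x,y)+\frac{\|G_x-(1-t)G_z\|^2}{2\Lambda}+\frac{\|G_z-\nu w\|^2}{2\nu}\ge0.$$

*Moreover,*

$$\langle G_z,\Lambda(y-x)+G_x\rangle=\Lambda\big(Q(x,z)-Q(y,z)-Q(x,y)\big).\tag{2.3}$$

*Proof.* Subtracting an affine function, we may assume that $f(y)=0$ and $\nabla f(y)=0$. Then

$$\begin{aligned}
Q(y,z)&=-f(z)+\langle G_z,z-y\rangle-\tfrac1{2\Lambda}\|G_z\|^2,\\
Q(x,z)&=f(x)-f(z)+\langle G_z,z-x\rangle-\tfrac1{2\Lambda}\|G_x-G_z\|^2,\\
Q(x,y)&=f(x)-\tfrac1{2\Lambda}\|G_x\|^2.
\end{aligned}$$

These formulas give (2.3). Their sum with weights $t,1-t,t$ is

$$f(x)-f(z)+\langle G_z,w\rangle-\tfrac1{2\Lambda}\|G_x-(1-t)G_z\|^2-\tfrac1{2\nu}\|G_z\|^2.$$

Completing the square in $G_z$ gives (2.2). □

The next estimate controls the change of the weights. It does not require $D$ to be open.

**Lemma 2.2.** *Let $\nabla h$ be $M$-Lipschitz, let $u,u+d,u+d'\in D$, and put $\chi(y)=h(u)+\langle\nabla h(u),y-u\rangle-h(y)$. For $0<\varepsilon<1$,*

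$$\langle\nabla h(u)-\nabla h(u+d),d'\rangle\le\varepsilon M(\|d\|^2+\|d'\|^2)+\varepsilon^{-2}\chi(u+d).$$

*Proof.* The function $\chi$ is convex and nonnegative, and $\chi$ and $\nabla\chi$ vanish at $u$. Put $z=u+(1-\varepsilon)d$. Convexity gives $\varepsilon\langle\nabla\chi(z),d\rangle\le\chi(u+d)$. Consequently,

$$\tfrac M2\varepsilon^2\|d'\|^2\ge\chi(u+\varepsilon d')\ge\langle\nabla\chi(z),\varepsilon d'-(1-\varepsilon)d\rangle\ge\varepsilon\langle\nabla\chi(z),d'\rangle-\varepsilon^{-1}\chi(u+d).$$

Divide by $\varepsilon$ and use $\|\nabla\chi(u+d)-\nabla\chi(z)\|\le\varepsilon M\|d\|$. □

## 3. Proposed step-size rule

We analyze the iteration of [5] without modification.

> **Algorithm 1 (GIRL1E).** Choose $x^{-1}=x^0\in\mathbb R^n$ and a symmetric matrix $\bar L\succ0$. For $k=0,1,\dots$, compute
>
> $$\omega^k=\nabla h(g(x^k)),\qquad\bar x^k=x^k+\beta_k(x^k-x^{k-1}),$$
>
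> $$x^{k+1}=\arg\min_x\Big\{p(x)+\langle\omega^k,g(x)\rangle+\langle\nabla q(\bar x^k),x\rangle+\tfrac12\|x-\bar x^k\|_{\bar L}^2\Big\}.$$

Three numbers $\beta\in[0,1)$, $\mu\ge0$ and $\ell>0$ describe the parameters:

- $0\le\beta_k\le\beta$ for all $k$;
- $q+\frac\mu2\|\cdot\|_{\bar L}^2$ and $\frac\ell2\|\cdot\|_{\bar L}^2-q$ are convex.

The co-coercivity assumed in [5] is $\langle\nabla q(x)-\nabla q(y),x-y\rangle\ge\|\nabla q(x)-\nabla q(y)\|_{L^{-1}}^2$. It is equivalent to the convexity of both $q$ and $\frac12\|\cdot\|_L^2-q$. In that setting we may take $\mu=0$ and $\ell=\lambda_{\max}(\bar L^{-1}L)$, so that $\bar L\succ L$ means $\ell<1$.

Put $A=1+\mu/2$ and $B=1+\mu$. We define the threshold in three regimes:

$$\ell^*(\beta,\mu)=\begin{cases}
1+\dfrac1{1+2\beta},&\text{(I) if }2B\beta^2+\mu\beta\le1,\\[2mm]
1+B(1-t_*),&\text{(II) if }B\beta^2<1<2B\beta^2+\mu\beta,\\[1mm]
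1+\dfrac{1-B\beta^2}{(1-\beta)^2},&\text{(III) if }B\beta^2\ge1,
\end{cases}\tag{3.1}$$

where $t_*=B/(A+\sqrt{A^2-B^2\beta^2})$ in regime II. Throughout this section we impose the rule

$$\ell<\ell^*(\beta,\mu),\qquad\text{or}\qquad\mu=0,\ \ \beta>1/\sqrt2,\ \ \ell=\ell^*(\beta,0).\tag{3.2}$$

Table 1 compares the bounds for convex $q$. Its second row is obtained by taking $t=1$ below, which amounts to the usual descent lemma. For general $\mu$, one has $\ell^*>1$ exactly when $\beta<(1+\mu)^{-1/2}$. Thus the parameter condition of [8] is the case $\ell=1$ of (3.2).

**Table 1.** Upper limits for $\ell$ when $\mu=0$.

| $\beta$ | 0.1 | 0.5 | $1/\sqrt2$ | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Results of [4, 5] | 1 | 1 | 1 | 1 | 1 |
| Descent lemma: $2/(1+\beta)$ | 1.818 | 1.333 | 1.172 | 1.053 | 1.005 |
| **Exact threshold $\ell^*$** | **1.833** | **1.500** | **1.414** | **1.304** | **1.124** |
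| Stability for quadratics | 1.833 | 1.500 | 1.414 | 1.357 | 1.336 |

The change of variables $x\mapsto\bar L^{1/2}x$ preserves our assumptions and conclusions. We therefore take $\bar L=I$ in all proofs. Put

$$f=q+\tfrac\mu2\|\cdot\|^2,\qquad\Lambda=\ell+\mu,\qquad v^k=x^k-x^{k-1}.$$

Choose $t=1/(1+\beta)$, $t=t_*$ and $t=1$ in regimes I, II and III, respectively. With $\nu=\Lambda/(t(2-t))$, define

$$\kappa=\tfrac\nu2t^2\beta^2+\tfrac\beta2|B-\nu t|,\qquad c=A-\tfrac\nu2(1+t^2\beta^2)-\beta|B-\nu t|.$$

Our Lyapunov sequence is $\bar F_k=F(x^k)+\kappa\|v^k\|^2$. It has the same form as those in [4, 5, 8], with a different coefficient.

**Lemma 3.1.** *The numbers $c$ and $\ell^*-\ell$ have the same sign. In regime II,*

$$\frac1{1+\beta}<t<1,\qquad2At=B(1+t^2\beta^2),\qquad\ell^*+\mu=B(2-t).\tag{3.3}$$

*Proof.* Let $\pi(s)=B\beta^2s^2-2As+B$. Then

$$(1+\beta)^2\pi\Big(\frac1{1+\beta}\Big)=2B\beta^2+\mu\beta-1,\qquad\pi(1)=B\beta^2-1.$$

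In regime II, the smaller root of $\pi$ therefore lies in $(1/(1+\beta),1)$. This root is $t_*$, and (3.3) follows. In every regime,

$$c=\min_\pm\frac{(1\pm t\beta)^2}{2t(2-t)}(\Lambda_\pm-\Lambda),\qquad\Lambda_\pm:=\frac{2t(2-t)(A\pm B\beta)}{(1\pm t\beta)^2}.$$

The difference $\Lambda_+-\Lambda_-$ has the sign of $\beta\pi(t)$, because

$$(A+B\beta)(1-t\beta)^2-(A-B\beta)(1+t\beta)^2=2\beta\pi(t).$$

Hence $\min_\pm\Lambda_\pm$ equals

$$\frac{2(A+B\beta)}{1+2\beta},\qquad B(2-t),\qquad\frac{2(A-B\beta)}{(1-\beta)^2}\tag{3.4}$$

in regimes I, II and III, respectively. In each case this value is $\ell^*+\mu$. □

Let $P_k=p+\langle\omega^k,g\rangle$, which is convex. The optimality condition of the subproblem is

$$s^{k+1}:=\bar x^k-x^{k+1}-\nabla q(\bar x^k)\in\partial P_k(x^{k+1}).\tag{3.5}$$

For $k\ge1$, convexity of $P_k$ and concavity of $h$ give

$$\begin{aligned}
\alpha_k&:=P_k(x^k)-P_k(x^{k+1})+\langle s^{k+1},v^{k+1}\rangle\ge0,\\
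\delta_k&:=h(g(x^k))+\langle\omega^k,g(x^{k+1})-g(x^k)\rangle-h(g(x^{k+1}))\ge0.
\end{aligned}$$

Let $R_k$ be the remainder in Lemma 2.1 for $(x,y,z)=(x^k,\bar x^k,x^{k+1})$.

**Lemma 3.2.** *For $k\ge1$,*

$$\bar F_k-\bar F_{k+1}\ge c\|v^{k+1}\|^2+\tfrac\nu2t^2(\beta^2-\beta_k^2)\|v^k\|^2+R_k+\alpha_k+\delta_k.\tag{3.6}$$

*In particular, $\{\bar F_k\}_{k\ge1}$ is nonincreasing and convergent, and $\{x^k\}$ is bounded.*

*Proof.* By the definitions of $\alpha_k$ and $\delta_k$,

$$F(x^k)-F(x^{k+1})=\alpha_k+\delta_k+q(x^k)-q(x^{k+1})-\langle s^{k+1},v^{k+1}\rangle.$$

Substituting the formula for $s^{k+1}$ and $q=f-\frac\mu2\|\cdot\|^2$ gives the algebraic identity

$$\begin{aligned}
q(x^k)-q(x^{k+1})-\langle s^{k+1},v^{k+1}\rangle={}&A\|v^{k+1}\|^2-B\beta_k\langle v^k,v^{k+1}\rangle\\
&+\langle\nabla f(\bar x^k),v^{k+1}\rangle+f(x^k)-f(x^{k+1}).
\end{aligned}\tag{3.7}$$

By (2.2) with $w=v^{k+1}-t\beta_kv^k$, the right-hand side equals

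$$(A-\tfrac\nu2)\|v^{k+1}\|^2-(B-\nu t)\beta_k\langle v^k,v^{k+1}\rangle-\tfrac\nu2t^2\beta_k^2\|v^k\|^2+R_k.$$

The mixed term is at least $-\frac\beta2|B-\nu t|(\|v^k\|^2+\|v^{k+1}\|^2)$. This proves (3.6). The remaining statements follow from $c\ge0$, $\kappa\ge0$ and coercivity. □

At the threshold we have $c=0$, so (3.6) does not directly control the steps. We recover sufficient descent from the remainders of two consecutive iterations.

**Lemma 3.3.** *We have $\sum_k\|v^k\|^2<\infty$, and $F^*=\lim_kF(x^k)$ exists. There are constants $C_1,C_2>0$ and a sequence $H_k\to F^*$ such that, for $k\ge2$,*

$$H_k-H_{k+1}\ge C_1\|v^{k+1}\|^2,\qquad H_k\le F(x^{k-1})+C_2(\|v^{k-1}\|^2+\|v^k\|^2).\tag{3.8}$$

*Proof.* If $\ell<\ell^*$, then $c>0$. All the claims follow from Lemma 3.2 with $H_k=\bar F_k\le\bar F_{k-1}$.

Suppose now that $\mu=0$, $\beta>1/\sqrt2$ and $\ell=\ell^*$. We are in regime II, with $f=q$, $\Lambda=2-t$ and $\nu=1/t$. Put

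$$\lambda=t\beta\in(0,1),\qquad\Delta=\bar F_{k-1}-\bar F_{k+1},\qquad V=\|v^k\|^2+\|v^{k+1}\|^2,\qquad U=\|v^{k+1}\|^2-\|v^k\|^2.$$

All constants below are independent of $k$. For vectors, $u\approx u'$ means $\|u-u'\|^2\le C\Delta$. For a real quantity, $Z\lesssim0$ means that for every $\varepsilon>0$ there is $C_\varepsilon$ with $Z\le\varepsilon V+C_\varepsilon\Delta$. If $\approx$ is used to replace the factors of an inner product by fixed linear combinations of $v^k$ and $v^{k+1}$, the error is $O(\sqrt{V\Delta}+\Delta)$. Such replacements therefore preserve $\lesssim0$.

(1) *The smooth term.* For $j\in\{k-1,k\}$, each term on the right of (3.6) at index $j$ is at most $\Delta$. The last square in $R_j$ gives

$$\nabla q(x^{j+1})-\nabla q(\bar x^j)\approx t^{-1}v^{j+1}-\beta_jv^j.$$

By (3.5), it follows that

$$s^{j+1}+\nabla q(x^{j+1})\approx(t^{-1}-1)v^{j+1},\qquad j\in\{k-1,k\}.\tag{3.9}$$

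Since $(\beta-\beta_k)^2\le\beta^2-\beta_k^2$, we also have $\beta_kv^k\approx\beta v^k$. For $(x,y,z)=(x^k,\bar x^k,x^{k+1})$, the two squares in $R_k$ then give

$$tG_z\approx v^{k+1}-\lambda v^k\approx G_z-G_x,\qquad t\big(\Lambda(y-x)+G_x\big)\approx(1-t)v^{k+1}+\lambda v^k.\tag{3.10}$$

As $0<t<1$, all three values of $Q$ in (2.3) are $O(\Delta)$. Hence $|X|\lesssim0$, where

$$X:=\langle v^{k+1}-\lambda v^k,(1-t)v^{k+1}+\lambda v^k\rangle=\tfrac{t\lambda}2\|v^k+v^{k+1}\|^2-\tfrac\rho2V+c_1U.$$

Here $c_1$ is a real constant, and $\rho=(1+\lambda)(t+\lambda-1)$ is positive by (3.3).

(2) *The nonsmooth terms.* From (3.5) and the definition of $\alpha_{k-1}$,

$$\begin{aligned}
\langle s^k,v^k+v^{k+1}\rangle&\le\alpha_{k-1}+P_{k-1}(x^{k+1})-P_{k-1}(x^{k-1}),\\
-\langle s^{k+1},v^k+v^{k+1}\rangle&\le P_k(x^{k-1})-P_k(x^{k+1}).
\end{aligned}$$

Adding these inequalities, we obtain

$$\langle s^k-s^{k+1},v^k+v^{k+1}\rangle\le\alpha_{k-1}+\langle\omega^{k-1}-\omega^k,g(x^{k+1})-g(x^{k-1})\rangle.$$

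Apply Lemma 2.2 with $u=g(x^{k-1})$, $u+d=g(x^k)$ and $u+d'=g(x^{k+1})$. We have $\chi(u+d)=\delta_{k-1}\le\Delta$. Also $\|d\|^2+\|d'\|^2=O(V)$, because $g$ is Lipschitz on bounded sets. Thus the right-hand side above is $\lesssim0$.

By (3.9) and (3.10),

$$s^k-s^{k+1}\approx v^{k+1}-\lambda v^k-(t^{-1}-1)(v^{k+1}-v^k).$$

Consequently, for a real constant $c_2$,

$$Y:=\tfrac{1-\lambda}2\|v^k+v^{k+1}\|^2+c_2U\lesssim0.$$

(3) *Combination.* For a real constant $c_3$, we have

$$\frac{t\lambda}{1-\lambda}Y-X=\frac\rho2V+c_3U\lesssim0.$$

Taking $\varepsilon=\rho/4$ gives $\frac\rho4V+c_3U\le C\Delta$ for some $C>0$. Set

$$H_k=\tfrac12(\bar F_{k-1}+\bar F_k)+\frac{c_3}{2C}\|v^k\|^2.$$

Then $H_k-H_{k+1}\ge\rho V/(8C)$. The second inequality in (3.8) follows from $\bar F_k\le\bar F_{k-1}$. By Lemma 3.2, $H_k$ is bounded, so $\sum_k\|v^k\|^2<\infty$. Therefore $H_k$, $\bar F_k$ and $F(x^k)$ have the same limit. □

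The subgradient estimate and the description of the limit set follow the arguments of [4, 5].

**Lemma 3.4.** *The following statements hold.*

*(i) There is $C_3>0$ such that $\operatorname{dist}(0,\partial F(x^k))\le C_3(\|v^k\|+\|v^{k-1}\|)$ for $k\ge1$.*

*(ii) The set $\mathcal A$ of limit points of $\{x^k\}$ is nonempty and compact. It consists of critical points, and $F=F^*$ on $\mathcal A$.*

*Proof.* (i) The convex sum rule gives $s^k=\zeta_0+\sum_i\omega_i^{k-1}\zeta_i$, with $\zeta_0\in\partial p(x^k)$ and $\zeta_i\in\partial g_i(x^k)$. Near $x^k$,

$$h(g(x))=h(g(x^k))+\langle\omega^k,g(x)-g(x^k)\rangle+O(\|x-x^k\|^2).$$

Hence $\hat\partial F(x^k)$ contains

$$\nabla q(x^k)+\zeta_0+\sum_i\omega_i^k\zeta_i=\nabla q(x^k)-\nabla q(\bar x^{k-1})+\bar x^{k-1}-x^k+\sum_i(\omega_i^k-\omega_i^{k-1})\zeta_i.$$

On bounded sets, the subgradients of the $g_i$ are bounded and $\nabla h\circ g$ is Lipschitz. Since $\nabla q$ is Lipschitz, (i) follows.

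(ii) Boundedness gives the first claim. Let $x^{k_j}\to x^*$. The sequences $s^k$ and $\omega^k$ are bounded, and

$$P_{k-1}(x^k)\le P_{k-1}(x^*)+\langle s^k,x^k-x^*\rangle.$$

Thus $\limsup_jp(x^{k_j})\le p(x^*)$. Lower semicontinuity gives $F(x^*)=\lim_jF(x^{k_j})=F^*$. By (i) and $v^k\to0$, the point $x^*$ is critical. □

**Theorem 3.1.** *Let $F$ be a KL function, and let (3.2) hold. Then*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,$$

*and $\{x^k\}$ converges to a critical point $x^*$ of $F$. If $F$ has KL exponent $\theta$ at $x^*$, then the convergence is R-linear for $\theta=1/2$, and $\|x^k-x^*\|=O(k^{-(1-\theta)/(2\theta-1)})$ for $1/2<\theta<1$.*

Strictly below the threshold, differentiability of $h$ can also be removed. For this we use the conjugate-function argument of Liu, Pong and Takeda [7].

**Theorem 3.2.** *Replace the assumptions on $h$ by the following: $h:\mathbb R^m\to\mathbb R$ is concave, and it is nondecreasing in its $i$th variable whenever $g_i$ is not affine. Let $\omega^k$ be any supergradient of $h$ at $g(x^k)$. Suppose that $p,q,g,h$ are definable in one o-minimal structure and that $\ell<\ell^*(\beta,\mu)$. Then $\{x^k\}$ has finite length, and its limit satisfies*

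$$0\in\nabla q(x^*)+\partial\big(p+\langle\omega^*,g\rangle\big)(x^*)$$

*for some supergradient $\omega^*$ of $h$ at $g(x^*)$.*

The choice $g(x)=x$ gives the algorithm of [6, 7]. Both theorems are proved in the Appendix.

## 4. Counterexamples

We now show that (3.1) cannot be increased. Throughout this section, $\bar L=I$ and $\beta_k\equiv\beta$. Cycles have been used to disprove convergence of the heavy-ball method in [18, 19]. Our use of shifted copies of one sequence in Subsection 4.2 is inspired by the symmetrization of cycles in [19].

### 4.1. From paths to cycles

Let $f:\mathbb R^d\to\mathbb R$ be convex and semialgebraic with a $\Lambda$-Lipschitz gradient, where $\Lambda=\ell+\mu$. For a finite path $a_{-1},a_0,\dots,a_K$ in $\mathbb R^d$, put $u_k=a_k-a_{k-1}$ and $\bar a_k=a_k+\beta u_k$. Guided by (3.7), define the cost of step $k$ by

$$W_k=A\|u_{k+1}\|^2-B\beta\langle u_k,u_{k+1}\rangle+\langle\nabla f(\bar a_k),u_{k+1}\rangle+f(a_k)-f(a_{k+1}).$$

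A minimax concave penalty [20] is a function on $[0,\infty)$ with $\psi(0)=0$ and $\psi'(s)=\tau_1\max\{1-s/\tau_2,0\}$, where $\tau_1,\tau_2>0$.

**Lemma 4.1.** *Suppose that*

$$A\|u_0\|^2+\sum_{k=0}^{K-1}W_k<0.\tag{4.1}$$

*Then there is a semialgebraic instance of (1.1) with the following properties.*

*(i) The functions $q+\frac\mu2\|\cdot\|^2$ and $\frac\ell2\|\cdot\|^2-q$ are convex.*

*(ii) The function $p$ is the indicator of a simplex, $g_i(x)=|x_i|$, and $h(y)=\sum_i\psi(y_i)$ for a minimax concave penalty $\psi$.*

*(iii) For every $x^0$ in a nonempty open set, $\{x^k\}_{k\ge1}$ is periodic and nonconstant.*

*Proof.* (1) *Closing the path.* Stay at $a_K$ for one step, move to $a_{-1}$ in $J$ equal steps, stay there for one step, and then move to $a_0$. The two pauses cost zero. The $J$ small steps cost $O(1/J)$ in total, since $\nabla f$ is Lipschitz. By convexity of $f$, the last step costs at most $A\|u_0\|^2$.

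For large $J$, repetition gives a sequence with a period $N\ge3$ and negative cost per period. We relabel it at a pause, so that $a_{-1}=a_0$, and read indices modulo $N$. Put

$$q_0=f-\tfrac\mu2\|\cdot\|^2,\qquad\zeta_k=\bar a_k-a_{k+1}-\nabla q_0(\bar a_k).$$

Identity (3.7) gives $W_k=q_0(a_k)-q_0(a_{k+1})-\langle\zeta_k,u_{k+1}\rangle$. Therefore

$$\tau:=\frac1N\sum_{k=0}^{N-1}\langle\zeta_k,u_{k+1}\rangle>0.$$

Choose an $N$-periodic real sequence $b_k$ with $b_{k+1}-b_k=\langle\zeta_k,u_{k+1}\rangle-\tau$. Translating the points and $q_0$ together, we may assume that all coordinates of all $a_k$ are at least $1$.

(2) *The problem.* Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$. For $0<\varepsilon<1$, define

$$z_k=\varepsilon e_k+\varepsilon^3e_{k+1},\qquad X_k=(a_k,z_k)\in\mathbb R^{d+N}.$$

The vectors $z_k$ are linearly independent by diagonal dominance. Choose $\hat b\in\mathbb R^N$ with $\langle\hat b,z_k\rangle=b_k$ for all $k$. Let $p$ be the indicator of the simplex with vertices $X_k$, and set

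$$q(a,z)=q_0(a)+\langle\hat b,z\rangle,\qquad\psi'(s)=\varepsilon^{-2}\max\{1-s/\varepsilon^3,0\}.$$

With $g$ and $h$ as in (ii), this is an instance of (1.1) satisfying (i).

(3) *The iterates.* Suppose that $x^k=X_k$, and that either $x^{k-1}=X_{k-1}$, or $k=0$ and $x^{-1}=X_0$. In both cases $\bar x^k=(\bar a_k,O(\varepsilon))$.

The weight $\omega^k$ equals $\varepsilon^{-2}$ in the $z$-coordinates other than $k$ and $k+1$, and it vanishes in all remaining coordinates. Thus

$$\langle\omega^k,X_k\rangle=0,\qquad\langle\omega^k,X_{k+1}\rangle=\varepsilon,\qquad\langle\omega^k,X_j\rangle\ge\varepsilon^{-1}\quad(j\ne k,k+1).$$

Since $g(x)=x$ on the simplex, $X_{k+1}$ solves the subproblem provided that, for all $j\ne k+1$,

$$T_{kj}:=\langle\nabla q(\bar x^k)+\omega^k+X_{k+1}-\bar x^k,\;X_j-X_{k+1}\rangle\ge0.$$

By construction,

$$T_{kj}=b_j-b_{k+1}-\langle\zeta_k,a_j-a_{k+1}\rangle+\langle\omega^k,X_j-X_{k+1}\rangle+O(\varepsilon^2).$$

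Hence $T_{kk}=\tau+O(\varepsilon)$, and $T_{kj}\ge\varepsilon^{-1}-O(1)$ for $j\ne k,k+1$. All these finitely many quantities are positive for small $\varepsilon$. Starting from $X_0$, we therefore obtain $x^k=X_k$ for all $k$.

The strict inequalities persist under small changes of $(x^k,x^{k-1})$. Every $x^0$ close to $X_0$ thus gives $x^1=X_1$, $x^2=X_2$, and the same cycle. □

### 4.2. Optimality of the threshold

**Theorem 4.1.** *Let $0\le\beta<1$, $\mu\ge0$ and $\ell>0$. If $\ell>\ell^*(\beta,\mu)$, then there is a semialgebraic instance of (1.1) with properties (i)–(iii) of Lemma 4.1.*

*Proof.* In each regime, $\Lambda$ exceeds the value $\Lambda^*=\ell^*+\mu$ given in (3.4). We verify (4.1) for large $K$.

*Regime I.* Take $d=1$, $f(x)=\frac\Lambda2x^2$ and $a_k=(-1)^k/2$. Then $|u_0|=1$, and every step costs

$$A+B\beta-\tfrac\Lambda2(1+2\beta)<0.$$

*Regime III.* Take $d=1$ and $a_k=k$. Let $f$ be a $C^1$ piecewise quadratic function with $f''=\Lambda$ on the intervals $(k+\beta,k+1)$, $0\le k<K$, and $f''=0$ outside their closures. Then $|u_0|=1$, and every step costs

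$$A-B\beta-\tfrac\Lambda2(1-\beta)^2<0.$$

*Regime II.* Let $t=t_*$, $\lambda=t\beta$ and $r=(1-t)/\lambda$. By (3.3), both $\lambda$ and $r$ lie in $(0,1)$. Define scalar sequences on $\mathbb Z$ by

$$w_j=\begin{cases}(-r)^{-j},&j\le0,\\ \lambda^j,&j\ge0,\end{cases}\qquad\xi_0=0,\quad\xi_j-\xi_{j-1}=w_j,\qquad\eta_j=\xi_j+\beta w_j.$$

For $j\ge0$, both $\xi_j$ and $\eta_j$ are nonnegative and increasing, since $\eta_{j+1}-\eta_j=\beta\lambda^j((1+\beta)t-1)>0$. For $i\ge1$,

$$\xi_{-i}=-\frac{1-(-r)^i}{1+r}<0,\qquad\sum_{j=1}^i\eta_{-j}=\sum_{j=1}^i\xi_{-j}+\beta\sum_{j=1}^i(-r)^j<0.$$

Take $d=K$ and

$$\mathcal K=\{y\in\mathbb R^K:y_1\ge\dots\ge y_K\ge0\},\qquad f=\tfrac\Lambda2\operatorname{dist}(\cdot,\mathcal K)^2,\qquad a_k=(\xi_{k-1},\dots,\xi_{k-K}).$$

The function $f$ is convex and semialgebraic. Its gradient $\Lambda(I-\operatorname{proj}_{\mathcal K})$ is $\Lambda$-Lipschitz.

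Let $0\le k\le K$, and let $y$ be $a_k$ or $\bar a_k=(\eta_{k-1},\dots,\eta_{k-K})$. Then $y'=(y_1,\dots,y_k,0,\dots,0)$ belongs to $\mathcal K$. The vector $y-y'$ is orthogonal to $y'$ and has nonpositive partial sums. Since $\mathcal K$ is generated by the vectors $(1,\dots,1,0,\dots,0)$, the vector $y-y'$ lies in the polar cone. Hence $\operatorname{proj}_{\mathcal K}y=y'$.

The cost therefore separates over the coordinates. Using $\xi_0=0$, we obtain $W_k=\sum_{i=1}^K\gamma_{k-i}$, where

$$\gamma_j=Aw_{j+1}^2-B\beta w_jw_{j+1}+\begin{cases}\Lambda\big(\beta w_jw_{j+1}-\frac12w_{j+1}^2\big),&j<0,\\0,&j\ge0.\end{cases}$$

Put $\nu_*=B/t$. By (3.3),

$$A=\tfrac{\nu_*}2(1+\lambda^2),\qquad B\beta=\nu_*\lambda,\qquad\Lambda^*=\nu_*t(2-t),\qquad1+2\beta r=\frac{2-t}t.$$

Summing two geometric series now gives

$$\sum_{j\ge0}\gamma_j=\frac{A\lambda^2-B\beta\lambda}{1-\lambda^2}=-\frac{\nu_*\lambda^2}2,$$

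$$\sum_{j<0}\gamma_j=\frac{A+B\beta r-\frac\Lambda2(1+2\beta r)}{1-r^2}=\frac{\nu_*\lambda^2}2-\frac{(\Lambda-\Lambda^*)(2-t)}{2t(1-r^2)}.$$

The series $\sum_j\gamma_j$ is thus absolutely convergent, with a negative sum. By dominated convergence,

$$\frac1K\sum_{k=0}^{K-1}W_k=\sum_{j\in\mathbb Z}\max\Big\{1-\frac{|j+1|}K,0\Big\}\gamma_j\longrightarrow\sum_{j\in\mathbb Z}\gamma_j<0.$$

Finally, $\|u_0\|^2\le r^2/(1-r^2)$ for every $K$. Hence (4.1) holds for large $K$. □

We can now characterize convergence in the setting of [5].

**Corollary 4.1.** *Fix $\beta\in[0,1)$ and $\gamma>0$. Consider all problems (1.1) in which $F$ is a KL function, $q$ is convex, and $\nabla q$ is co-coercive with respect to a matrix $L\succ0$. Algorithm 1 converges for all these problems, all $\bar L\succeq\gamma L$, all initial points and all $\{\beta_k\}\subset[0,\beta]$ if and only if*

$$\gamma>\frac{1+2\beta}{2+2\beta}\quad\text{when }\beta\le\frac1{\sqrt2},\qquad\qquad\gamma\ge\frac{1+\sqrt{1-\beta^2}}{1+2\sqrt{1-\beta^2}}\quad\text{when }\beta>\frac1{\sqrt2}.$$

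*The same equivalence holds if only semialgebraic problems are considered.*

*Proof.* Put $\mu=0$ and $\ell=1/\gamma$. The stated condition is (3.2), so Theorem 3.1 gives sufficiency. If $\ell>\ell^*$, Theorem 4.1 gives a counterexample with $L=\ell I$ and $\bar L=I$.

It remains to consider $\ell=\ell^*$ with $\beta\le1/\sqrt2$. Take $n=1$, $p=0$, $h=0$, $q(x)=\ell x^2/2$, $\bar L=1$ and $\beta_k\equiv\beta$. The iteration gives

$$(1+2\beta)x^k-\beta x^{k-1}=(-1)^k(1+\beta)x^0.$$

Thus $\{x^k\}$ does not converge when $x^0\ne0$. □

## 5. Conclusions

We have replaced the condition $\bar L\succ L$ in the convergence theorem for GIRL1E by a necessary and sufficient one. We have also removed the convexity of the smooth term and found the exact threshold for that larger class. For convex $q$, stability on quadratics determines the threshold only up to $\beta=1/\sqrt2$.

For $\mu>0$, we have not decided the equality case $\ell=\ell^*$ in regimes II and III. The threshold is a worst-case bound over all dimensions and all extrapolation sequences in $[0,\beta]$. Its analogues for a fixed dimension or a prescribed restart schedule are left for future work.

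## Appendix: Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We adapt the KL argument of [14, 21] so that only the KL property of $F$ itself is needed. The letter $C$ denotes positive constants independent of $k$. Put

$$E_k=H_k-F^*,\qquad\sigma_k=\|v^k\|+\|v^{k-1}\|+\|v^{k-2}\|.$$

By Lemma 3.3, $E_k$ decreases to zero. If some $E_k$ vanishes, then (3.8) shows that the iterates are eventually constant, and Lemma 3.4 completes the proof. Assume that $E_k>0$ for all $k$.

By Lemma 3.4(ii), the uniform form of (2.1) holds near $\mathcal A$ with some function $\varphi$. Define the concave function $\Phi(s)=2\varphi(s/2)+2\sqrt s$. We claim that, for large $k$,

$$C\sigma_k\Phi'(E_k)\ge1.\tag{A.1}$$

If $F(x^{k-1})-F^*\ge E_k/2$, then (2.1), Lemma 3.4(i) and the monotonicity of $\varphi'$ give $C_3\sigma_k\varphi'(E_k/2)\ge1$. Otherwise, (3.8) gives $E_k\le2C_2\sigma_k^2$. Since $\Phi'(s)=\varphi'(s/2)+s^{-1/2}$, both cases imply (A.1).

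Concavity of $\Phi$, together with (3.8) and (A.1), yields

$$\|v^{k+1}\|^2\le C\sigma_k\big(\Phi(E_k)-\Phi(E_{k+1})\big).$$

Therefore

$$\|v^{k+1}\|\le\tfrac16\sigma_k+C\big(\Phi(E_k)-\Phi(E_{k+1})\big).$$

Sum this inequality over a finite range of indices starting at $k$. Each $\|v^j\|$ occurs in at most three of the $\sigma$'s, so the terms with $j>k$ can be absorbed on the left. Letting the upper index tend to infinity gives

$$\sum_{j>k}\|v^j\|\le\sigma_k+C\Phi(E_k)<\infty.\tag{A.2}$$

Thus $\{x^k\}$ has finite length. Its limit is critical by Lemma 3.4.

Suppose that the KL exponent at the limit is $\theta\in[1/2,1)$. We may then take $\Phi(s)\le Cs^{1-\theta}$ and $\Phi'(s)\le Cs^{-\theta}$ near zero. From (3.8), (A.1) and (A.2),

$$E_k^{2\theta}\le C(E_{k-3}-E_k),\qquad\|x^k-x^*\|\le CE_{k-3}^{1-\theta}.$$

For $\theta=1/2$, the first inequality gives geometric decay. For $\theta>1/2$, the difference $E_k^{1-2\theta}-E_{k-3}^{1-2\theta}$ is bounded below by a positive constant. Indeed, if $E_k\ge E_{k-3}/2$, it is at least

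$$(2\theta-1)E_{k-3}^{-2\theta}(E_{k-3}-E_k)\ge(2\theta-1)4^{-\theta}/C.$$

Otherwise, it is at least $(2^{2\theta-1}-1)E_2^{1-2\theta}$. Hence $E_k=O(k^{-1/(2\theta-1)})$, and the stated rate follows. □

*Proof of Theorem 3.2.* Each $P_k$ is still convex, and $\delta_k\ge0$. Thus Lemma 3.2 and the case $c>0$ of Lemma 3.3 remain valid, and $\delta_k\to0$. The weights are bounded because $h$ is locally Lipschitz. Define

$$h^\sharp(\omega)=\sup_y\{h(y)-\langle\omega,y\rangle\},\qquad G(x,\omega)=p(x)+q(x)+\langle\omega,g(x)\rangle+h^\sharp(\omega).$$

The function $G$ is proper, lower semicontinuous and definable, so it is a KL function.

If $\omega$ is a supergradient of $h$ at $y$, then $h^\sharp(\omega)=h(y)-\langle\omega,y\rangle$ and $-y\in\partial h^\sharp(\omega)$. For $z^k=(x^k,\omega^{k-1})$ and $k\ge2$, it follows that

$$G(z^k)=F(x^k)+\delta_{k-1}\ge F(x^k),\qquad G(z^k)\to F^*.$$

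The term $\langle\omega-\omega^{k-1},g(x)-g(x^k)\rangle$ is of second order at $z^k$. Together with (3.5), this gives

$$\big(s^k+\nabla q(x^k),\ g(x^k)-g(x^{k-1})\big)\in\hat\partial G(z^k).$$

Consequently, $\operatorname{dist}(0,\partial G(z^k))\le C(\|v^k\|+\|v^{k-1}\|)$.

Let $z^{k_j}\to(x^*,\omega^*)$. Since $v^k\to0$, the vector $\omega^*$ is a supergradient of $h$ at $g(x^*)$. As in Lemma 3.4, $p(x^{k_j})\to p(x^*)$. Hence $G(x^*,\omega^*)=F(x^*)=F^*$, and $(x^*,\omega^*)$ is critical for $G$.

The uniform KL inequality therefore holds near the compact limit set of $\{z^k\}$. The proof of (A.1) and (A.2) applies with $G(z^{k-1})$ in place of $F(x^{k-1})$, and shows that $\{x^k\}$ has finite length. Finally, $s^k\to-\nabla q(x^*)$. Passing to the limit along $\{k_j\}$ in

$$P_{k-1}(x)\ge P_{k-1}(x^k)+\langle s^k,x-x^k\rangle$$

gives the asserted inclusion. □
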